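# Acceleration Without Oscillation: Descent, Monotone Paths, and Implicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent lowers a convex loss and approaches every minimizer at each step, and on least squares its risk is controlled by that of ridge regression along the whole path. Nesterov's method loses all three properties, and this is usually accepted as the price of its speed. We show that an accelerated method can keep all three. We construct a method with predetermined coefficients and one gradient per step that attains the optimal rates on smooth and composite convex problems, and improves both the loss and the distance to every minimizer at every step. On least squares, its continuous-time path lies between two nearby ridge paths. We also prove that ordinary momentum cannot accelerate monotonically, with or without running averages, and we find the exact speed limit for non-oscillating methods on least squares.

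## 1 INTRODUCTION

Early stopping turns an optimization algorithm into a family of estimators. For gradient descent on least squares this family is well behaved: the bias falls, the variance rises, and in continuous time the risk never exceeds 1.69 times that of the corresponding ridge estimate (Ali et al., 2019). However, reaching regularization strength $\lambda$ takes order $1/\lambda$ steps.

Accelerated methods need only order $1/\sqrt\lambda$ steps. Sheng and Ali (2022) computed their exact risk in continuous time, and found a less favorable picture. Under oracle tuning, Nesterov's method is within a factor 1.5991 of ridge. But its risk oscillates, and the comparison with ridge fails along the path. They trace the oscillation to the fact that accelerated methods are not descent methods.

This leaves open whether such behavior is inherent in acceleration. We show that it is not, for least squares or for any other smooth convex loss. The construction ties a momentum iterate to its own running average with a weak spring, and reports the average. We call the result *tethered*.

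**Summary of Contributions.**

- We give a tethered method that converges at rate $O(1/k^2)$, strictly decreases the loss at every step until it reaches a minimizer, and never moves away from any minimizer. It uses no function values, line searches, or restarts. To our knowledge, it is the first method with these properties.

- Under quadratic growth with condition number $\kappa$, after $O(\sqrt\kappa)$ initial steps, *every single step* contracts the excess loss and the distance to the solution set by a factor $1-\Omega(1/\sqrt\kappa)$.

- On least squares, the risk of the tethered flow is within a factor 1.6 of the ridge risk in both directions, for every design, signal, and time. Its risk inflation under oracle tuning is at most 1.0139. Every local minimum of its Bayes risk curve has inflation at most 1.0563.

- We show that monotonicity limits momentum methods to the rate $1/k$, even when their iterates are smoothed by running averages.

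- We determine the largest speed of any non-oscillating method with predetermined coefficients on least squares. It is twice that of Nesterov's method.

**Outline.** Section 2 gives background and related work. Section 3 studies the flow, and Section 4 the discrete method. Section 5 contains the lower bounds, and Section 6 concludes. The longer proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Least Squares, Ridge Regression, and Shrinkage Maps

Let $y=X\beta^\circ+\varepsilon$, with a fixed nonzero design $X\in\mathbb R^{n\times p}$ and noise $\varepsilon\sim(0,\sigma^2I)$. The least squares loss is $f(\beta)=\|y-X\beta\|^2/(2n)$. Write $(s_i,e_i)$ for the eigenpairs of $\hat\Sigma=X^TX/n$.

An estimator has *shrinkage map* $g$, where $g(0)=1$, if
$$\hat\beta=(X^TX)^+(I-g(\hat\Sigma))X^Ty.$$
Its risk $\mathbb E\|\hat\beta-\beta^\circ\|^2$ is then
$$\mathrm{Risk}(\hat\beta;\beta^\circ)=\sum_i(e_i^T\beta^\circ)^2g(s_i)^2+\frac{\sigma^2}{n}\sum_{i:\,s_i>0}\frac{(1-g(s_i))^2}{s_i}.\tag{1}$$

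The ridge estimate $\hat\beta^{\rm ridge}(\lambda)$ has $g(s)=\lambda/(\lambda+s)$. The Bayes risk $\mathrm{Risk}(\hat\beta)$ averages (1) over $\beta^\circ\sim(0,(r^2/p)I)$. The contribution of each eigenvalue to it is minimized by ridge with $\lambda^*=\sigma^2p/(r^2n)$. The *risk inflation* of $\hat\beta$ is $\mathrm{Risk}(\hat\beta)/\mathrm{Risk}(\hat\beta^{\rm ridge}(\lambda^*))$.

### 2.2 Acceleration and Proximal Steps

The continuous-time limit of the method of Nesterov (1983) is $\ddot\beta+(3/t)\dot\beta+\nabla f(\beta)=0$ (Su et al., 2016). If $\nabla f$ is $L$-Lipschitz, time $t$ corresponds to $t\sqrt L$ steps. The shrinkage map of this flow is $2J_1(t\sqrt s)/(t\sqrt s)$, where $J_1$ is a Bessel function, and it changes sign infinitely often.

We measure progress against a proximal step. For a closed convex function $F$ and $A>0$, write
$$F_A(\beta)=\min_u\Big\{F(u)+\frac{\|u-\beta\|^2}{2A}\Big\}.$$
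The gain $F(\beta)-F_A(\beta)$ is positive unless $\beta$ minimizes $F$. A gradient step secures this gain with $A=1/L$. We will secure a fraction of order $1/k$ of it at step $k$, with $A$ of order $k^2/L$.

### 2.3 Related Work

**Accelerated methods.** The standard remedies for oscillation react to it. Monotone FISTA (Beck and Teboulle, 2009b) compares function values and rejects bad steps, while adaptive restarts (O'Donoghue and Candès, 2015; Su et al., 2016) discard the momentum. One can also restart on a doubling schedule and report only the last point of each epoch. That sequence is monotone, but frozen at almost every step. None of these devices guarantees accelerated progress at each step.

For Nesterov's original method, even convergence of the iterates was proved only recently (Jang and Ryu, 2025; Boţ et al., 2025), and its flow can have infinite length (Ryu, 2026).

Our ingredients have precedents. Pulling an iterate toward its own average appears in Lookahead (Zhang et al., 2019) and in Zhang and Luo (2020). Our invariant combines Nesterov's estimate sequences with a relative error criterion for proximal steps, in the spirit of Solodov and Svaiter (1999). What is new is that the criterion is maintained at every step while the center of the proximal step moves.

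**Implicit regularization.** Pagliana and Rosasco (2019) obtain learning rates for accelerated methods from their shrinkage maps. Stronger friction makes these maps decay faster (Brakhage, 1987; Kindermann, 2021). This can restore an upper bound by the ridge risk, but it does not remove the oscillation. Neu and Rosasco (2018) and Wu et al. (2020) recover a prescribed ridge estimate as a limit of weighted averages of iterates. Paik et al. (2025) derive risk bounds for gradient descent from inequalities of the type in Theorem 1(c) below.

## 3 TETHERED GRADIENT FLOW

Let $f$ be convex with Lipschitz gradient, and fix $b\ge6$. The *tethered flow* is
$$\ddot\xi+\frac{2b-1}{t}\dot\xi+\nabla f(\xi)+\frac{b(b-4)}{t^2}(\xi-\beta)=0,\qquad \dot\beta=\frac2t(\xi-\beta),\tag{2}$$
with $\xi(0)=\beta(0)$ and $\dot\xi(0)=0$. We call $\xi$ the *probe*. The estimate is its running average,
$$\beta(t)=\frac{2}{t^2}\int_0^t t'\,\xi(t')\,dt'.$$

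Set $D=t\,\frac{d}{dt}$, $A=t^2/b^2$, $q=\beta-\xi$, and $m=q-t\dot\xi/b$. Then (2) becomes
$$D\beta=-2q,\qquad Dq=bm-(b+2)q,\qquad Dm=bA\nabla f(\xi)-(b-2)m,\tag{3}$$
with $q(0)=m(0)=0$. Variation of constants gives
$$q(t)=\int_0^t\frac{t'}{4}\Big[(t'/t)^{b-2}-(t'/t)^{b+2}\Big]\nabla f(\xi(t'))\,dt'.$$
Hence $\xi(t)=\beta(0)-\int_0^tK(t,t')\nabla f(\xi(t'))\,dt'$ for a kernel with $0\le K(t,t')\le t'$. Picard iteration for this Volterra equation gives a unique solution for all $t\ge0$.

### 3.1 Descent and Monotone Approach

**Theorem 1 (The tethered flow does not oscillate).** *For every $t>0$, the following hold.*

*(a) The loss decreases:*
$$\frac{d}{dt}f(\beta)\le-\frac2t\big[f(\beta)-f_A(\beta)\big].$$

*(b) If $f(u)\le\min_{t'\le t}f(\xi(t'))$, and in particular if $u$ minimizes $f$, then*
$$\frac{d}{dt}\|\beta-u\|^2\le-\frac t2\|\dot\beta\|^2.$$

*(c) For every $u$,*
$$f(\beta(t))-f(u)\le\frac{b(b+2)\|\beta(0)-u\|^2-b^2\|\beta(t)-u\|^2}{2t^2}.$$

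*Proof.* Fix $u$, write $\Delta=f(\xi)-f(u)$, and define
$$I=\langle m,\beta-u\rangle-\frac12\|m\|^2-\frac{b-4}{2b}\|q\|^2-A\Delta,\qquad J=\langle q,\beta-u\rangle-\frac12\|q\|^2.$$
Differentiate using (3), $DA=2A$, and $D\xi=b(q-m)$. This gives the identities
$$(D+b-2)I=bA\big[\langle\nabla f(\xi),\xi-u\rangle-\Delta\big]+\frac{b-2}{2}\|m-q\|^2+\frac{2(b-6)}{b}\|q\|^2,\tag{4}$$
$$(D+b+2)J=bI+bA\Delta+\frac b2\|m-q\|^2+\frac{b-6}{2}\|q\|^2.\tag{5}$$

By convexity, the right side of (4) is nonnegative. Thus $t^{b-2}I$ is nondecreasing from zero, and $I\ge0$. It follows that $A\Delta\le\|\beta-u\|^2/2$ for every $u$, that is,
$$f(\xi)\le f_A(\beta).\tag{6}$$
Since $Df(\beta)=2\langle\nabla f(\beta),\xi-\beta\rangle\le2[f(\xi)-f(\beta)]$, part (a) follows.

Under the hypothesis of (b), the right side of (5) is nonnegative up to time $t$, so $J\ge0$. Part (b) then follows from
$$D\|\beta-u\|^2=-4J-2\|q\|^2.$$

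For (c), note that $J=\frac12\|\beta-u\|^2-\frac12\|\xi-u\|^2$, and let
$$V=\frac{b+2}{4}\|\beta-u\|^2-J=\frac b4\|\beta-u\|^2+\frac12\|\xi-u\|^2.$$
Then $DV\le-(D+b+2)J\le-bA\Delta$. Integrating and applying Jensen's inequality,
$$V(0)-V(t)\ge\frac1b\int_0^tt'\Delta(t')\,dt'\ge\frac{t^2}{2b}\big[f(\beta(t))-f(u)\big].$$
Rearranging gives (c). ∎

Taking $u$ in (b) to be the true parameter gives a statistical statement valid for any such loss. On every sample, the estimation error is nonincreasing at least until the training loss of the probe drops below that of the truth.

### 3.2 An Exact Shrinkage Map

Now let $f$ be the least squares loss, and let $\hat\beta(t)$ be the flow started at zero. Write
$$\ell_-=b^2-4,\qquad \ell_+=(b+2)^2-4,\qquad \rho=\ell_+/\ell_-.$$
For $b=8$, these are $60$, $96$, and $1.6$.

**Theorem 2 (The path lies between two ridge paths).** *The shrinkage map of $\hat\beta(t)$ is*
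$$g_b(s,t)=\sum_{j\ge0}\frac{(-st^2)^j}{\prod_{i=1}^j\big((b+2i)^2-4\big)}.\tag{7}$$
*For $s>0$ it is strictly decreasing in $t$, and*
$$\frac{\ell_-}{\ell_-+st^2}\le g_b(s,t)\le\frac{\ell_+}{\ell_++st^2}.\tag{8}$$

*Proof.* The system decouples in the eigenbasis of $\hat\Sigma$, and coordinates with $s=0$ do not move. For $s>0$, the map $g=g_b(s,\cdot)$ is the scalar flow for the loss $s\beta^2/2$, started at $1$.

For this loss, (6) reads $|\xi|\le|g|/\sqrt{1+As}$. Hence $|Dg|\le4|g|$, so $g$ never reaches zero. Therefore $g>0$, and $q=g-\xi>0$ for $t>0$. This proves strict monotonicity. Also, $I\ge0$ with $u=0$ gives $mg\ge0$, so $m\ge0$.

The scalar system has the first integral
$$(\ell_-+st^2)g-2bm-2(b-2)q=\ell_-,\tag{9}$$
since by (3) the left side has zero derivative. As $m,q\ge0$, the lower bound in (8) follows.

Eliminating $m$ and $q$ from (9) gives
$$(D+b-2)(D+b+2)g+st^2g=\ell_-.\tag{10}$$
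The series (7) solves (10). If we define $q$ and $m$ from the series by the first two equations of (3), then differentiating (9) recovers the third. By uniqueness, (7) is the shrinkage map.

Finally, (7) shows that
$$1-g_b=\frac{st^2}{\ell_+}\,g_{b+2}.$$
The lower bound for parameter $b+2$ is $g_{b+2}\ge\ell_+/(\ell_++st^2)$. Substituting it gives the upper bound for parameter $b$. ∎

The fitted values therefore form a family of ordered linear smoothers in the sense of Kneip (1994), as they do for ridge.

Equation (10) explains the resemblance. On least squares, it says that
$$\ddot\beta+\frac{2b+1}{t}\dot\beta+\nabla f(\beta)+\frac{\ell_-}{t^2}\beta=0.$$
So a ridge penalty emerges, although (2) contains none. This is the explicitly regularized dynamics of Attouch et al. (2018). The series (7) is a rescaled Lommel function; see Steinig (1972) for classical results on the sign of such functions.

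### 3.3 Risk Along the Entire Path

**Corollary 1 (Two-sided coupling with ridge).** *For every $X$, $\beta^\circ$, and $t>0$, with $\lambda=\sqrt{\ell_-\ell_+}/t^2$,*
$$\frac1\rho\le\frac{\mathrm{Risk}(\hat\beta(t);\beta^\circ)}{\mathrm{Risk}(\hat\beta^{\rm ridge}(\lambda);\beta^\circ)}\le\rho.$$
*Moreover, for every $y$,*
$$\|\hat\beta(t)-\hat\beta^{\rm ridge}(\lambda)\|\le(\sqrt\rho-1)\,\|\hat\beta^{\rm ridge}(\lambda)\|.$$

*Proof.* By (8), $g_b(s_i,t)=\lambda_i/(\lambda_i+s_i)$ for some $\lambda_i\in[\ell_-/t^2,\ell_+/t^2]$. Thus $\lambda_i/\lambda\in[\rho^{-1/2},\rho^{1/2}]$. Both $g_b$ and $1-g_b$ are then within a factor $\sqrt\rho$ of their ridge counterparts. The first claim follows from (1), and the second follows coordinate by coordinate. ∎

### 3.4 Risk Inflation and Early Stopping

Write $\phi(x)=1+(x-1)^2/(4x)$ and $t_\pm=\sqrt{\ell_\pm/\lambda^*}$.

**Corollary 2 (No bad local minima).** *The Bayes risk of $\hat\beta(t)$ is strictly decreasing for $t<t_-$ and strictly increasing for $t>t_+$. Its inflation is at most $\phi(\rho)$ throughout $[t_-,t_+]$, and at most $\phi(\sqrt\rho)$ at $t=\sqrt{t_-t_+}$. For $b=8$, these bounds are below $1.0563$ and $1.0139$.*

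*Proof.* The contribution of $s_i>0$ to the Bayes risk is a strictly convex quadratic in $g_b(s_i,t)$, minimized when $\lambda_i=\lambda^*$. We have $\lambda_i>\lambda^*$ for $t<t_-$, and $\lambda_i<\lambda^*$ for $t>t_+$. Since $g_b$ strictly decreases, the first claim follows.

With $x=\lambda_i/\lambda^*$ and $z=s_i/\lambda^*$, the ratio of this contribution to its minimum is
$$1+\frac{z(x-1)^2}{(x+z)^2}\le\phi(x).$$
Finally, $x\in[1/\rho,\rho]$ on $[t_-,t_+]$, and $x\in[\rho^{-1/2},\rho^{1/2}]$ at $\sqrt{t_-t_+}$. ∎

For comparison, the oracle bounds of Sheng and Ali (2022) are 1.0786 for gradient flow and 1.5991 for Nesterov's flow.

Local minima for Nesterov's flow can be arbitrarily bad. Take eigenvalues $1$ and $\sqrt{\lambda^*}$, and let $\lambda^*\to0$. The Bayes risk, multiplied by $n\lambda^*/\sigma^2$, tends locally uniformly to $1+(2J_1(t)/t)^2$. It therefore has a local minimum near the first positive zero of $J_1$, with value tending to $1$. On the same scale, the optimal risk tends to $0$.

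## 4 THE TETHERED GRADIENT METHOD

The monotonicity survives discretization exactly. Let $F=f+h$, where $f$ is convex with $L$-Lipschitz gradient and $h$ is proper, closed, and convex. Let
$$G(\theta)=L\big[\theta-\mathrm{prox}_{h/L}(\theta-\nabla f(\theta)/L)\big],$$
which equals $\nabla f(\theta)$ when $h=0$.

Choose any schedule with
$$T_0=1,\qquad 0\le T_{k+1}-T_k\le1/8.$$
Starting from $\xi_0=\beta_0\in\mathrm{dom}\,F$ and $v_0=0$, iterate
$$\begin{aligned}
\theta_k&=\xi_k+\frac{\beta_k-\xi_k}{T_k}-\frac{T_k-1}{L}\,v_k,&\qquad \xi_{k+1}&=\theta_k-\frac{G(\theta_k)}{L},\\
v_{k+1}&=v_k+\frac{G(\theta_k)-v_k}{T_k},&\beta_{k+1}&=\beta_k+\frac{\xi_{k+1}-\beta_k}{4T_k}.
\end{aligned}\tag{11}$$
The estimate is $\beta_k$. With $T_k=1+k/8$ and $h=0$, this discretizes (2) with $b=8$ and $t=k/\sqrt L$.

### 4.1 A Guarantee at Every Step

**Theorem 3 (The tethered method does not oscillate).** *Let $A_k=T_k^2/L$. For every $k\ge0$, the following hold.*

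*(a) We have $F(\xi_{k+1})\le F_{A_k}(\beta_k)$, and hence*
$$F(\beta_{k+1})\le F(\beta_k)-\frac{F(\beta_k)-F_{A_k}(\beta_k)}{4T_k}.$$

*(b) If $F(u)\le\min_{j\le k}F(\xi_{j+1})$, and in particular if $u$ minimizes $F$, then*
$$\|\beta_{k+1}-u\|^2\le\|\beta_k-u\|^2-(4T_k-1)\|\beta_{k+1}-\beta_k\|^2.$$

*(c) For the same points $u$,*
$$\sum_{j\le k}T_j\big[F(\xi_{j+1})-F(u)\big]\le\frac52L\|\beta_0-u\|^2.$$

The proof is in the appendix.

### 4.2 Accelerated Rates

Suppose that $F$ attains its minimum $F^*$. Write $E_k=F(\beta_k)-F^*$, and let $d(\cdot)$ be the distance to the set of minimizers.

**Corollary 3 (Optimal rates).**

*(a) With $T_k=1+k/8$, the iterates converge to a minimizer, and*
$$E_k\le\frac{42E_0+40L\,d(\beta_0)^2}{(k+6)(k+7)}.$$
*When $h=0$, the numerator is at most $61L\,d(\beta_0)^2$.*

*(b) Suppose $F-F^*\ge\mu d^2/2$ with $0<\mu\le L$, and set $\kappa=L/\mu$. With $T_k=\min\{1+k/8,\,2\sqrt\kappa\}$, every step $k\ge16\sqrt\kappa$ satisfies*
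$$E_{k+1}\le\Big(1-\frac{3}{32\sqrt\kappa}\Big)E_k,\qquad d(\beta_{k+1})\le\Big(1-\frac{1}{16\sqrt\kappa}\Big)d(\beta_k).$$

*Proof.* For (a), let $W_k=(k+6)(k+7)$. Since $1/(4T_k)=2/(k+8)$, convexity gives
$$W_{k+1}E_{k+1}\le W_kE_k+2(k+7)\big[F(\xi_{k+1})-F^*\big].$$
Sum over $k$, use $2(k+7)\le16T_k$, and apply Theorem 3(c). When $h=0$, we also have $E_0\le L\,d(\beta_0)^2/2$.

By Theorem 3(b) the iterates are bounded, and every cluster point is a minimizer because $E_k\to0$. The distance to such a point is nonincreasing, so the whole sequence converges to it.

For (b), we have $A_k=4/\mu$, so Theorem 3(a) gives
$$F(\xi_{k+1})-F^*\le\frac\mu8d(\beta_k)^2\le\frac{E_k}{4}.$$
Quadratic growth then gives $d(\xi_{k+1})\le d(\beta_k)/2$. Both claims follow because $F$ and $d$ are convex, and $\beta_{k+1}$ puts weight $1/(8\sqrt\kappa)$ on $\xi_{k+1}$. ∎

The rates $1/k^2$ and $1-\Theta(1/\sqrt\kappa)$ match the classical lower bounds for first-order methods (Nesterov, 2018). Those bounds do not require monotonicity.

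### 4.3 Risk Along the Discrete Path

**Corollary 4 (Discrete coupling with ridge).** *Run (11) on least squares from zero, with $T_k=1+k/8$ and $L\ge\max_is_i$. For $s\in(0,L]$, the shrinkage map is positive and strictly decreasing in $k$. There is a universal constant $C$ such that, for all $X$, $\beta^\circ$, and $k\ge1$,*
$$\frac1C\le\frac{\mathrm{Risk}(\beta_k;\beta^\circ)}{\mathrm{Risk}(\hat\beta^{\rm ridge}(L/k^2);\beta^\circ)}\le C.$$

The proof is in the appendix.

## 5 LOWER BOUNDS

### 5.1 Momentum and Averaging Are Not Enough

We consider two classes of methods with predetermined coefficients.

A *momentum method* starts with $\beta_{-1}=\beta_0$ and iterates
$$\beta_{k+1}=\beta_k+\gamma_k(\beta_k-\beta_{k-1})-\eta_k\nabla f\big(\beta_k+\nu_k\gamma_k(\beta_k-\beta_{k-1})\big).$$
Here $\gamma_k\ge0$, $\eta_k>0$, and $0\le\nu_k\eta_k\le\min\{\eta_{k-1},1/L\}$ for $k\ge1$. This includes the heavy ball method with arbitrary schedules. It also includes Nesterov's method with any momentum schedule and nonincreasing step sizes at most $1/L$.

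An *averaged momentum method* iterates
$$\theta_{k+1}=\theta_k-\sum_{j\le k}c_{kj}\nabla f(\theta_j),\qquad c_{kj}\ge0.$$
It obtains $\beta_k$ by applying one or more running averages to this sequence. Each average has the form $\bar\theta_{k+1}=(1-a_k)\bar\theta_k+a_k\theta_{k+1}$, with $\bar\theta_0=\theta_0$, $0<a_k<1$, and $\sum_ka_k=\infty$.

**Theorem 4 (Monotone momentum is slow).** *Suppose that either*

*(a) a momentum method never increases the loss $s\beta^2/2$, for any $s\in(0,L]$; or*

*(b) an averaged momentum method never increases the loss, or never increases the distance to the minimizer, on any $L$-smooth convex function on $\mathbb R$ with a unique minimizer.*

*Then for every $k\ge1$, some loss in the respective class and some start with $d(\beta_0)>0$ satisfy*
$$E_k\ge\frac{L\,d(\beta_0)^2}{32k}.$$

The proof is in the appendix. The tethered method avoids this bound because its average acts back on the probe, retracting part of the earlier steps.

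### 5.2 The Exact Speed Limit on Least Squares

After $k$ gradients, a linear first-order method with predetermined coefficients has a polynomial shrinkage map $g_k$ of degree at most $k$, with $g_k(0)=1$. Conversely, every such sequence can be computed with one gradient per step, by storing the vectors $\hat\Sigma^jX^Ty$.

Define the *speed* $\tau_k=-g_k'(0)$. The corresponding quantity for ridge is $1/\lambda$. With step size $1/L$, gradient descent has $\tau_k=k/L$, and Nesterov's method has $\tau_k\sim k^2/(8L)$.

**Theorem 5 (Speed limit).** *If $1=g_0\ge g_1\ge\dots\ge0$ on $[0,L]$, then*
$$\liminf_{k\to\infty}\frac{L\tau_k}{k^2}\le\frac14.$$
*Some such sequence has $L\tau_k=k(k+2)/4$ for every $k$.*

The proof is in the appendix. It adapts two classical ideas: the quadrature bound for monotone polynomials, and Sonin's energy function (see Szegő, 1975, Chapter 7). Here the monotonicity is in $k$ rather than in $s$.

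## 6 CONCLUSION

An accelerated method can improve the loss and the distance to every minimizer at each step, on any smooth or composite convex problem. On least squares, the same method follows the ridge path throughout. The oscillation seen by Sheng and Ali (2022) is unavoidable for ordinary momentum, but not for acceleration.

Two questions remain. First, our worst-case constant is larger than Nesterov's (61 against 2), and the best constant compatible with monotonicity on general convex losses is unknown. Second, monotonicity concerns a single trajectory. We make no claim about sensitivity to the data for nonquadratic losses, which is exponential in the number of steps for Nesterov's method (Attia and Koren, 2021).

## 7 APPENDIX

### 7.1 Proof of Theorem 3

We use Lemma 2.3 of Beck and Teboulle (2009a): for all $\theta$ and $u$,
$$F(\theta-G(\theta)/L)-F(u)\le\langle G(\theta),\theta-u\rangle-\frac{\|G(\theta)\|^2}{2L}.\tag{12}$$

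Write $\delta_k=1/T_k$, $a_k=\delta_k/4$, and $G_k=G(\theta_k)$. Define
$$z_k=\beta_k-(1-\delta_k)A_kv_k,\qquad m_k=A_kv_{k+1},\qquad q_k=\beta_k-\xi_{k+1}.$$
Since $\delta_k^2A_k=1/L$, the iteration gives
$$\theta_k=(1-\delta_k)\xi_k+\delta_kz_k,\qquad \xi_{k+1}=(1-\delta_k)\xi_k+\delta_k(\beta_k-m_k).\tag{13}$$

Fix $u\in\mathrm{dom}\,F$, and set $\Delta_k=F(\xi_{k+1})-F(u)$. We prove by induction that
$$\Delta_{k-1}\le\langle v_k,\beta_k-u\rangle-\frac{(1-\delta_k)A_k}{2}\|v_k\|^2-\frac{\|\beta_k-\xi_k\|^2}{4A_k}\qquad(k\ge1),\tag{14}$$
$$\Delta_k\le\langle v_{k+1},\beta_k-u\rangle-\frac{A_k}{2}\|v_{k+1}\|^2-\frac{(1-\delta_k)\|\beta_k-\xi_k\|^2}{4A_k}\qquad(k\ge0).\tag{15}$$

**Moving the probe.** Apply (12) at $\theta_k$ with comparison points $\xi_k$ and $u$, weighted by $1-\delta_k$ and $\delta_k$. By (13),
$$\Delta_k\le(1-\delta_k)\big[F(\xi_k)-F(u)\big]+\delta_k\langle G_k,z_k-u\rangle-\frac{\delta_k^2A_k}{2}\|G_k\|^2.$$
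Substitute (14) and the definition of $z_k$. The quadratic terms in $v_k$ and $G_k$ combine into $-\frac{A_k}{2}\|(1-\delta_k)v_k+\delta_kG_k\|^2$, which gives (15). For $k=0$, inequality (14) is not needed, since $\delta_0=1$.

**Moving the estimate.** We derive (14) at index $k+1$ from (15), dropping the subscript $k$ from $T,\delta,a,A,m,q$. By (13), $q=(1-\delta)(\beta_k-\xi_k)+\delta m$. Convexity of the squared norm gives
$$(1-\delta)\|\beta_k-\xi_k\|^2\ge\|q\|^2-\delta\|m\|^2.$$
Insert this and $\beta_k=\beta_{k+1}+aq$ into (15):
$$\begin{aligned}
A\big[\Delta_k-\langle v_{k+1},\beta_{k+1}-u\rangle\big]
&\le a\langle m,q\rangle-\Big(\frac12-a\Big)\|m\|^2-\frac14\|q\|^2\\
&\le-\Big(\frac12-a-\frac{a}{2-a}\Big)\|m\|^2-\frac{(1-a)^2}{4}\|q\|^2.
\end{aligned}$$
The second line uses $\langle m,q\rangle\le\|m\|^2/(2-a)+(2-a)\|q\|^2/4$.

We have $(1-a)q=\beta_{k+1}-\xi_{k+1}$ and $A_{k+1}\ge A$. It therefore remains to check that
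$$T^2\Big(1-2a-\frac{2a}{2-a}\Big)\ge T_{k+1}(T_{k+1}-1).$$
Since $T\ge1$, the left side equals
$$T^2-\frac{3T}{4}-\frac{T}{4(8T-1)}\ge T^2-\frac{3T}{4}-\frac1{28}.$$
The right side is at most $(T+\frac18)(T-\frac78)=T^2-\frac{3T}{4}-\frac{7}{64}$. This completes the induction.

**Bounding the loss.** By (15), $\Delta_k\le\|\beta_k-u\|^2/(2A_k)$ for every $u$. This is the first claim in (a). The second follows from convexity of $F$.

**Bounding the distance.** Let $B_k=\|\beta_k-u\|^2-\|\xi_{k+1}-u\|^2$. Expanding the update of $\beta_k$ gives
$$\|\beta_{k+1}-u\|^2=\|\beta_k-u\|^2-a_kB_k-a_k(1-a_k)\|q_k\|^2.\tag{16}$$

Inequality (15) can be rewritten as
$$\|\beta_k-m_k-u\|^2\le\|\beta_k-u\|^2-2A_k\Delta_k-\frac{1-\delta_k}{2}\|\beta_k-\xi_k\|^2.$$
Together with (13) and convexity of the squared norm, this yields
$$B_k\ge(1-\delta_k)\Big[\|\beta_k-u\|^2-\|\xi_k-u\|^2+\frac{\delta_k}{2}\|\beta_k-\xi_k\|^2\Big]+\frac{2T_k}{L}\Delta_k.$$
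For $k\ge1$, identity (16) at index $k-1$ shows that the bracket equals
$$(1-a_{k-1})B_{k-1}+\Big(\frac{1}{2T_k}-\frac{1}{4T_{k-1}-1}\Big)\|\beta_k-\xi_k\|^2.$$
The last coefficient is nonnegative, because $2T_k\le2T_{k-1}+\frac14\le4T_{k-1}-1$. Hence
$$B_0\ge\frac{2T_0}{L}\Delta_0,\qquad B_k\ge(1-\delta_k)(1-a_{k-1})B_{k-1}+\frac{2T_k}{L}\Delta_k.\tag{17}$$
If $\Delta_0,\dots,\Delta_k\ge0$, then $B_0,\dots,B_k\ge0$, and (16) proves (b).

**Summing.** Sum (17), using $\delta_{j+1}+a_j\le5a_j$ and then (16):
$$\begin{aligned}
\frac2L\sum_{j\le k}T_j\Delta_j&\le B_k+5\sum_{j<k}a_jB_j\\
&\le\|\beta_k-u\|^2+5\big(\|\beta_0-u\|^2-\|\beta_k-u\|^2\big)\le5\|\beta_0-u\|^2.
\end{aligned}$$
This proves (c). ∎

### 7.2 Proof of Corollary 4

Rescale so that $L=1$, and fix $s\in(0,1]$. The shrinkage factor $g_k$ is the iterate $\beta_k$ for the loss $s\beta^2/2$, started at $1$. We use the notation of Section 7.1, and write $\asymp$ for equality up to universal factors.

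By Theorem 3(a),
$$g_{k+1}=g_k(1-a_k+a_k\epsilon_k),\qquad|\epsilon_k|\le(1+T_k^2s)^{-1/2}.\tag{18}$$
Since $a_k\le1/4$, we get $0<g_{k+1}<g_k$. We also get $|\xi_k|\le1$.

Inequality (14) with $u=0$ gives $|z_k|\le g_k$, so $|\theta_k|\le1$ by (13). Thus $|v_k|\le s$ and $|m_k|\le T_k^2s$. The recursion $q_k=(1-\delta_k)(1-a_{k-1})q_{k-1}+\delta_km_k$, with $q_0=m_0$, then gives $|q_k|\le T_k^2s$. Consequently,
$$1-g_k\le\frac s4\sum_{j<k}T_j\le(T_k^2-1)s.\tag{19}$$

Let $K$ be the first index with $T_K^2s\ge1/2$. Either $K=0$, or $T_K^2s\le81/128$. In both cases, $T_j^2s\le1$ and $g_j\ge1/3$ for $j\le K$.

Since $1-(1+x)^{-1/2}\ge x/4$ on $[0,1]$, (18) gives $g_j-g_{j+1}\ge T_js/48$ for $j\le K$. With (19), this shows that $1-g_k\asymp k^2s$ for $1\le k\le K+1$. As $(K+1)^2s\asymp1$, monotonicity gives $1-g_k\asymp1$ afterwards.

For $k\ge K$, with $W_k=(k+6)(k+7)$, (18) gives
$$W_kg_k=W_Kg_K\prod_{j=K}^{k-1}\Big(1+\frac{\epsilon_j}{4T_j-1}\Big).$$
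Each fraction is at most $1/3$ in absolute value, and their absolute values sum to at most
$$\sum_{j\ge K}\frac{1}{3T_j^2\sqrt s}\le\frac{3}{T_K\sqrt s}\le3\sqrt2.$$
Hence $g_k\asymp W_K/W_k\asymp1/(T_k^2s)$ for $k\ge K$.

Altogether, $g_k\asymp1/(1+k^2s)$ and $1-g_k\asymp k^2s/(1+k^2s)$. The result follows from (1). ∎

### 7.3 Proof of Theorem 4

Rescale so that $L=1$.

**Momentum methods.** Define rational functions $\psi_k(s)$ by $g_{k+1}=(1-s\psi_k)g_k$. They are regular at $0$. With $\zeta_k=\nu_k\eta_k$, the iteration gives
$$\psi_0=\eta_0,\qquad\psi_k=\eta_k+\gamma_k\psi_{k-1}\frac{1-\zeta_ks}{1-s\psi_{k-1}}.$$
The hypothesis says that $|g_{k+1}|\le|g_k|$. Thus $0\le s\psi_k\le2$ on $(0,1]$, and $\psi_k$ has no poles there.

We claim that $\psi_k$ is nondecreasing and at least $\eta_k$ on $[0,1)$. This is clear if $k=0$ or $\gamma_k=0$. Otherwise, assume it for $k-1$. The numerator $\gamma_k\psi_{k-1}(1-\zeta_ks)$ is then positive on $[0,1)$. So the denominator cannot vanish there, and stays positive. Since $\psi_{k-1}\ge\eta_{k-1}\ge\zeta_k$, the function
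$$\frac{1-\zeta_ks}{1-s\psi_{k-1}}=1+\frac{s(\psi_{k-1}-\zeta_k)}{1-s\psi_{k-1}}$$
is positive and nondecreasing. This proves the claim.

It follows that $\psi_k\le\psi_k(1)\le2$, so $g_k(s)\ge(1-2s)^k$ for $s\le1/2$. At $s=1/(4k)$ we obtain $g_k\ge1/2$, and hence $E_k\ge d(\beta_0)^2/(32k)$.

**Averaged momentum methods.** Start at $0$, and let $Y_k$ be the nondecreasing sequence $\theta_k$ produced when every gradient equals $-1$. We claim that $Y_{i+1}\le Y_i+1$ for every $i$.

Suppose this fails at $i$. Put $u=Y_i+1$, and define $1$-smooth convex losses by
$$f_\epsilon'(x)=\max\{-1,\min\{x-u,\epsilon\}\},\qquad\epsilon\ge0.$$
For $\epsilon=0$, the sequence $\theta_k$ is nondecreasing, and $\theta_{i+1}=Y_{i+1}>u$.

Consider a running average of a nonconstant nondecreasing sequence. It is nondecreasing, and has the same limit because $\sum_ka_k=\infty$. Because $a_k<1$, it eventually stays strictly below its input, and so is eventually strictly increasing. The same conclusions hold for repeated averages.

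Therefore $u<\beta_k<\beta_{k+1}$ for some $k$. By continuity, these inequalities persist for small $\epsilon>0$. For such $\epsilon$, the point $u$ is the unique minimizer, and both the loss and the distance increase at step $k$. This contradiction proves the claim.

Hence $Y_k\le k$. Now take $f'(x)=\max\{-1,\min\{x-2k,1\}\}$. The first $k$ gradients equal $-1$, so $\beta_k\le k$. Thus $E_k\ge k-1/2\ge d(\beta_0)^2/(8k)$. ∎

### 7.4 Proof of Theorem 5

Rescale so that $L=1$. We use two classical facts.

- Markov's inequality: if $0\le g\le1$ on $[0,1]$ and $\deg g\le k$, then $|g'|\le k^2$ there.
- The $N$-point Radau rule on $[0,1]$ is exact up to degree $2N-2$. Its weights are positive, and the node $0$ has weight $1/N^2$.

**The bound.** The polynomial $R_j=(g_j-g_{j+1})/s$ is nonnegative on $[0,1]$ and has degree at most $j$. The Radau rule with $N=\lceil j/2\rceil+1$ gives
$$\tau_{j+1}-\tau_j=R_j(0)\le\frac{(j+3)^2}{4}\int_0^1R_j(s)\,ds.$$
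Summing and using Markov's inequality,
$$\sum_{j<k}\frac{4(\tau_{j+1}-\tau_j)}{(j+3)^2}\le\int_0^1\frac{1-g_k(s)}{s}\,ds\le\int_0^1\min\{k^2,1/s\}\,ds=1+2\log k.$$
If $\tau_j\ge cj^2$ for all large $j$, summation by parts bounds the left side below by $8c\log k-O(1)$. Therefore $c\le1/4$.

**Attaining the bound.** Let $P_k$ be the Legendre polynomials, evaluated at $x=\sqrt{1-s}$, and set
$$g_k=P_k^2+\frac{s\,(P_k')^2}{(k+1)^2}.$$
This is an even polynomial in $x$ of degree at most $2k$, so it is a polynomial in $s$ of degree at most $k$. It is nonnegative on $[0,1]$, and $g_0=g_k(0)=1$.

The standard identities
$$P_{k+1}=xP_k-\frac{sP_k'}{k+1},\qquad\frac{P_{k+1}'}{k+1}=P_k+\frac{xP_k'}{k+1}$$
and $x^2+s=1$ show that also $g_k=P_{k+1}^2+s(P_{k+1}')^2/(k+1)^2$. Hence
$$g_k-g_{k+1}=s\,(P_{k+1}')^2\Big(\frac{1}{(k+1)^2}-\frac{1}{(k+2)^2}\Big)\ge0.$$
Since $P_{k+1}'(1)=(k+1)(k+2)/2$, we get $\tau_{k+1}-\tau_k=(2k+3)/4$. Summing gives $\tau_k=k(k+2)/4$. ∎
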